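\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{que}{Question}

\newcommand{\dft}[1]{\textbf{\textit{#1}}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\old}{old}
\DeclareMathOperator{\new}{new}
\DeclareMathOperator{\first}{first}
\DeclareMathOperator{\last}{last}

\title{Two Preference Lists per Side Realize Exactly\\ the Rotation Posets of Dimension at Most Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a $(k_1,k_2)$-list instance of the stable marriage problem, preferences are strict and complete, the men use at most $k_1$ distinct lists, and the women use at most $k_2$. Cheng and Rosenbaum proved that every finite poset is the rotation poset of a $(2,\infty)$-list instance, and asked which posets arise when both parameters are bounded.

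We answer this question for all fixed $k_1$ and $k_2$. Our main theorem is that a finite poset is the rotation poset of a $(2,2)$-list instance if and only if its order dimension is at most two. It follows that for $(2,2)$-list instances one can count the stable matchings, and find median, sex-equal and balanced ones, in polynomial time. With one additional list our construction realizes every finite poset, and counting becomes $\#\mathrm{P}$-complete. The construction uses $O(p^2)$ agents for a poset with $p$ elements, which is optimal in the worst case for any fixed number of lists.

We also settle their question about $k$-range preferences: the $O(k^2)$ upper bound on the pathwidth of the rotation poset is tight up to a constant factor, even for treewidth.
\end{abstract}

\section{Introduction}

An instance of the stable marriage problem has $n$ men and $n$ women, each of whom ranks the agents on the other side. A matching is \emph{stable} if no man and woman prefer each other to their partners. Gale and Shapley~\cite{GS} showed that a stable matching always exists. There may be exponentially many, but Irving and Leather~\cite{IL} gave a compact description of all of them: they correspond to the downsets of the \emph{rotation poset} $\calR(I)$ of the instance $I$. We say that $I$ \dft{realizes} a poset $\calP$ if $\calR(I)$ is isomorphic to $\calP$.

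Every finite poset is realized by some instance, and for this reason counting stable matchings is $\#\mathrm{P}$-complete~\cite{IL}. Finding a median, sex-equal or balanced stable matching is also hard~\cite{Cheng,Kato,Feder}. One may hope for more structure when many agents have similar preferences. We study two models of this kind, which go back to Bhatnagar, Greenberg and Randall~\cite{BGR}. In both, lists are strict and complete.
\begin{itemize}
\item In the \emph{$(k_1,k_2)$-list model}, there are at most $k_1$ distinct lists among the men and at most $k_2$ among the women.
\item In the \emph{$k$-range model}, the ranks that any one agent receives differ by at most $k-1$.
\end{itemize}

Cheng and Rosenbaum~\cite{CR} set out to characterize the rotation posets of such models. They showed that $(2,\infty)$-list instances realize every finite poset, and that the rotation poset of a $k$-range instance has pathwidth at most $50k^2$. The first result leaves the women unrestricted. They asked what happens when both sides have few lists, and suspected that the case $(2,2)$ imposes some restriction~\cite[Question~6]{CR}. They also asked whether the quadratic bound can be lowered~\cite[Question~7]{CR}. We answer both questions.

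\subsection{Our Contributions}

\paragraph{Characterization of $(2,2)$-list posets.}
A poset has \dft{dimension at most two} if it is the intersection of two linear orders. We prove that these are exactly the rotation posets of $(2,2)$-list instances.
\begin{itemize}
\item Every poset of dimension at most two with $p\ge1$ elements is realized by a $(2,2)$-list instance of size at most $8p^2+4p$ (cf.\ Theorem~\ref{thm:construct}).
\item The rotation poset of every $(2,2)$-list instance has dimension at most two, and the two linear orders can be found in polynomial time (cf.\ Theorem~\ref{thm:dimension}).
\end{itemize}
Given a third list for the women, the same construction realizes every poset. This replaces $(2,\infty)$ by $(2,3)$ in the theorem of Cheng and Rosenbaum and completes the following classification (cf.\ Corollary~\ref{cor:classification}).
\begin{center}
\begin{tabular}{lll}
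\toprule
Parameters & Posets realized & Counting stable matchings\\
\midrule
$\min(k_1,k_2)=1$ (known~\cite{IMS}) & the empty poset & trivial\\
$k_1=k_2=2$ & those of dimension at most two & polynomial time\\
all other $k_1,k_2$ & all finite posets & $\#\mathrm{P}$-complete\\
\bottomrule
\end{tabular}
\end{center}
For fixed $k_1,k_2$, a quadratic number of agents is necessary in the worst case (cf.\ Proposition~\ref{prop:size}).

\paragraph{Algorithms.}
For $(2,2)$-list instances, we obtain polynomial-time algorithms for counting stable matchings and for finding median, sex-equal and balanced stable matchings. Exactly uniform sampling takes expected polynomial time (cf.\ Corollary~\ref{cor:algorithms}). These results do not come from bounded treewidth, since the Hasse diagram of a two-dimensional poset can be any complete bipartite graph.

\paragraph{A tight bound for $k$-range posets.}
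For $n\ge k\ge30$, we construct $k$-range instances of size $n$ whose rotation posets have treewidth $\Omega(k^2)$ (cf.\ Theorem~\ref{thm:range}). Hence the largest possible pathwidth is $\Theta(k^2)$.

\subsection{Related Work}

The closest earlier work is~\cite{CR}. Besides the results above, it shows that every poset is realized if agents may use \emph{sublists} of two master lists per side. Theorem~\ref{thm:dimension} shows that the freedom to delete entries is essential there. Bhatnagar et al.~\cite{BGR} realized star posets with four lists per side, in order to show that a natural Markov chain mixes slowly. K\"unnemann et al.~\cite{KMPS} studied the time needed to find and verify a stable matching when there are few lists. Meeks and Rastegari~\cite{MR} gave parameterized algorithms for markets with few types of agents, where a type also governs how an agent is ranked by others. Our types carry no such condition. Gupta et al.~\cite{GSZ} gave algorithms for sex-equal and balanced stable matchings parameterized by the treewidth of the rotation poset.

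Several of our tools are borrowed. Precedence between rotations is enforced through shared agents, as in~\cite{IL}, or through potential blocking pairs, as in~\cite{CR}. Placing agents on a few lines with non-crossing edges between them is the idea of a track layout~\cite{DPW}. We bound the dimension with the criterion of Dushnik and Miller~\cite{DM}, and the idea of ordering disjoint curves from top to bottom is familiar from~\cite{GRU}. Efficient counting of downsets in two-dimensional posets is due to Steiner~\cite{Steiner}.

\subsection{Paper Overview}

Section~\ref{sec:background} recalls the theory of rotations, and Section~\ref{sec:generic} describes a general way to build instances with short lists. Sections~\ref{sec:construct} and~\ref{sec:dimension} prove the two directions of the main theorem and can be read independently. Section~\ref{sec:range} treats $k$-range preferences. Section~\ref{sec:algorithms} gives the algorithmic consequences, and Section~\ref{sec:discussion} closes with questions.

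\section{Background and Preliminaries}\label{sec:background}

All posets are finite and all preferences are strict. We write $u\parallel v$ for distinct incomparable elements. The pathwidth and treewidth of a poset are those of its undirected Hasse diagram. The \dft{size} of an instance is its number of men, which equals its number of women. In the list model each agent has a \dft{type}, and all agents of type $T$ use the list $L_T$, with better partners written first.

Incomplete lists occur only in intermediate instances whose stable matchings are perfect. Appending the missing agents to the lists of such an instance changes neither its stable matchings nor its rotation poset~\cite[Section~2.3]{CR}.

Let $\mu$ be a stable matching. For a man $m$, let $s_\mu(m)$ be the first woman on his list who prefers $m$ to her partner, if there is one. By stability, she comes after $\mu(m)$. A \dft{rotation exposed in $\mu$} is a cycle of the partial map $m\mapsto\mu(s_\mu(m))$. We view a rotation $\rho$ as a cycle on men and women that alternates between \dft{old} edges $(m,\mu(m))$ and \dft{new} edges $(m,s_\mu(m))$. Each agent $z$ of $\rho$ thus has two partners, $\old_\rho(z)$ and $\new_\rho(z)$. Men prefer the old partner and women prefer the new one. \dft{Eliminating} $\rho$ replaces the old edges by the new ones and gives a stable matching $\mu\setminus\rho$.

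\begin{thm}[\cite{IL}; {\cite[Chapters~2--3]{GI}}]\label{thm:facts}
The rotations of $I$ form a poset $\calR(I)$, computable in polynomial time, with the following properties.
\begin{enumerate}
\item[(R1)] The stable matchings are in bijection with the downsets $S$, where $\mu_S$ is obtained from the man-optimal matching by eliminating $S$. We have $S\subseteq S'$ if and only if every man weakly prefers $\mu_S$ to $\mu_{S'}$, and then every woman weakly prefers $\mu_{S'}$ to $\mu_S$.
\item[(R2)] The rotations exposed in $\mu_S$ are the minimal elements outside $S$. In particular, only the woman-optimal matching exposes no rotation.
\item[(R3)] Rotations with a common agent are comparable.
\item[(R4)] If $\tau$ covers $\rho$, then there are a man $m$ of $\tau$ and a woman $w$ of $\rho$ such that $m$ prefers $w$ to $\new_\tau(m)$, while $w$ prefers $m$ to $\old_\rho(w)$ and weakly prefers $\new_\rho(w)$ to $m$.
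\end{enumerate}
\end{thm}

Property (R4) combines the two rules that define the rotation digraph~\cite[Section~3.2]{GI}. We call $(m,w)$ a \dft{witness} for the cover. A poset is determined by its lattice of downsets, so by (R1) two instances with the same stable matchings, ordered in the same way, realize the same poset.

\section{Instances from Schedules}\label{sec:generic}

We begin by putting the two standard ways of forcing precedence~\cite{IL,CR} into a form that serves both of our constructions. An \dft{alternating cycle} is a cycle of man--woman pairs whose edges are alternately declared old and new.

\begin{dfn}
A \dft{schedule} for a poset $\calP$ consists of a perfect matching $\mu_0$ and an alternating cycle $C_v$ for each $v\in\calP$, such that for each agent $z$:
\begin{itemize}
\item the elements $v$ with $z\in C_v$ form a chain $v_1\prec\dots\prec v_t$, where $t\ge0$;
\item there are distinct agents $z_0=\mu_0(z),z_1,\dots,z_t$ such that $z_{i-1}$ and $z_i$ are the old and new partners of $z$ in $C_{v_i}$.
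\end{itemize}
In the associated instance, a man $z$ has the list $z_0,\dots,z_t$, and a woman $z$ has the list $z_t,\dots,z_0$.
\end{dfn}

We may enlarge this instance by extra pairs. An \dft{extra pair} for a relation $u\prec v$ consists of a man $m\in C_v$ and a woman $w\in C_u$ who are not yet on each other's lists. We insert $w$ between the two partners of $m$ in $C_v$, and $m$ between the two partners of $w$ in $C_u$.

\begin{lem}\label{lem:schedule}
Suppose that for every cover $u\prec v$ of $\calP$, the cycles $C_u$ and $C_v$ share an agent or an extra pair has been added for $u\prec v$. Then the instance realizes $\calP$, and its stable matchings are perfect.
\end{lem}
\begin{proof}
The matching $\mu_0$ gives every man his first choice, so it is stable and man-optimal. Process the cycles along any linear extension of $\calP$. When we reach $C_v$, each of its agents holds the old partner. Let $m$ be a man of $C_v$. A woman strictly between his two partners comes from an extra pair whose cycle $C_u$ has already been processed, so she prefers her current partner to $m$. His new partner prefers him to her current one. Hence $C_v$ is an exposed rotation, and we eliminate it.

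At the end every woman has her first choice. So the cycles $C_v$ are all the rotations. Since the linear extension was arbitrary, $C_u$ can precede $C_v$ only if $u\prec v$.

Conversely, let $u\prec v$ be a cover. If the cycles share an agent, then $C_u$ precedes $C_v$ by (R3). Otherwise the extra pair would block any $\mu_S$ with $C_v\in S$ and $C_u\notin S$, so again $C_u$ precedes $C_v$.
\end{proof}

\section{From Dimension Two to $(2,2)$-List Preferences}\label{sec:construct}

Let $\calP$ have $p\ge1$ elements, and let $r,c\colon\calP\to\{1,\dots,p\}$ be two linear extensions. We assign to each element a closed walk on the integers and turn these walks into a schedule. We then merge the short lists of the schedule into a few complete lists. Merging could create unwanted stable matchings, and we add some fixed couples to prevent this.

\subsection{Creating the Instance $I_0$}

Put $\Delta=p(p+1)$. For $v\in\calP$, let $t_v=(p+1)r(v)-p\,c(v)$ and
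\[
U_v=\{t_v-pj: 0\le j\le p+1\},\qquad V_v=\{t_v-(p+1)j: 0\le j\le p\}.
\]
The \dft{tour} of $v$ starts at $t_v$, moves through $U_v$ by \dft{short steps} $h\to h-p$ until it reaches $t_v-\Delta$, and returns through $V_v$ by \dft{long steps} $h\to h+p+1$.

\begin{lem}\label{lem:tours}
We have $U_v\cap V_v=\{t_v-\Delta,t_v\}$. For $u\ne v$, we have $U_u\cap U_v=V_u\cap V_v=\varnothing$, and $U_u$ meets $V_v$ if and only if $r$ and $c$ put $u$ and $v$ in the same order.
\end{lem}
\begin{proof}
Within $J_v=[t_v-\Delta,t_v]$, the set $U_v$ is the residue class of $r(v)$ modulo $p$, and $V_v$ is the class of $c(v)$ modulo $p+1$. This gives all claims but the last.

The set $U_u\cap V_v$ consists of the integers in $J_u\cap J_v$ that are congruent modulo $\Delta$ to $h=(p+1)r(u)-p\,c(v)$. The differences
\[
h-t_u=p\,(c(u)-c(v)),\qquad h-t_v=(p+1)(r(u)-r(v))
\]
are nonzero and less than $\Delta$ in absolute value. So $J_u$ contains exactly one integer congruent to $h$, namely $h$ if $c(u)<c(v)$ and $h-\Delta$ otherwise. The same holds for $J_v$ with $r$ in place of $c$.
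\end{proof}

A \dft{node} consists of a woman $x$ of type $X$ and the two or three men on her list. Each man has type $A$ or $B$, and the \dft{word} of the node records these types in her order of preference. Every man but the last has an \dft{entry port}, and every man but the first has an \dft{exit port}. A port is an $A$-port or a $B$-port according to the type of its man. A \dft{passage} leads from the entry port of a man, through $x$, to the exit port of the next man.

We place nodes, with disjoint sets of agents, at the integers visited by the tours. By Lemma~\ref{lem:tours}, the following cases are exhaustive.
\begin{center}
\begin{tabular}{ll}
\toprule
The integer $h$ & Word\\
\midrule
$h=t_v-\Delta$ & $AA$\\
$h=t_v$ & $BB$\\
$h$ lies in some $U_u$ and in no $V_v$ & $AB$\\
$h$ lies in some $V_v$ and in no $U_u$ & $BA$\\
$h\in U_u\cap V_v$ with $u\prec v$ & $BAB$\\
$h\in U_u\cap V_v$ with $v\prec u$ & $ABA$\\
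$h\in U_u\cap V_v$ with $u\parallel v$ (a \dft{free crossing}) & two nodes, $AB$ and $BA$\\
\bottomrule
\end{tabular}
\end{center}
At each integer there is at most one entry port and at most one exit port of each type. A short step runs from the exit $B$-port at its start to the entry $A$-port at its end. A long step runs from the exit $A$-port at its start to the entry $B$-port at its end. Every port is used by exactly one step, and consecutive steps of a tour are joined by a passage.

For each step we create a woman, called a \dft{link}. Her list consists of the man at the exit port followed by the man at the entry port. If there are no free crossings, all links have type $Y$. Otherwise short links have type $Y$ and long links have type $Z$. A man in the node of $x$ has the list
\[
(\text{the link at his entry port}),\quad x,\quad(\text{the link at his exit port}),
\]
where missing entries are skipped.

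Number the nodes in increasing order of $h$, breaking ties arbitrarily, and write $x_i$ for the woman of node $i$. To node $i$ we also attach four \dft{guards}: men $g_i,g_i'$ of type $B$ and women $q_i,q_i'$ of type $X$. The agents $g_i$ and $q_i$ list only each other, as do $g_i'$ and $q_i'$. This completes the instance $I_0$.

Write $\first(z)$ and $\last(z)$ for the two ends of the list of $z$ in $I_0$. Then $w=\first(m)$ exactly when $m=\last(w)$, and $w=\last(m)$ exactly when $m=\first(w)$. Hence
\[
\mu_0=\{(m,\first(m))\}_m\qquad\text{and}\qquad\mu_1=\{(m,\last(m))\}_m
\]
are perfect matchings, and they are the man-optimal and woman-optimal stable matchings of $I_0$.

\begin{prop}\label{prop:base}
The instance $I_0$ realizes $\calP$ and has size at most $8p^2+4p$.
\end{prop}
\begin{proof}
Following the tour of $v$ through its links and passages gives a cycle $C_v$. Call an edge old if it is traversed from the woman to the man, and new otherwise. The cycle reaches each of its agents from one entry of that agent's list and leaves by the next entry.

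The only agents on two cycles are the woman and the middle man of a node with three men. The passage from the second man to the third takes these two agents from their $\mu_0$-partners to each other. The other passage then takes them to their $\mu_1$-partners. By the table, the former passage belongs to the smaller of the two elements. So $I_0$ is the instance of a schedule.

If $u\prec v$, then $r$ and $c$ agree on $u,v$, so $C_u$ and $C_v$ share an agent by Lemma~\ref{lem:tours}. Lemma~\ref{lem:schedule} now applies. Finally, there are $p(2p+1)$ passages, and a node has at most four men per passage, guards included.
\end{proof}

Order the $A$-ports by node, with the entry port before the exit port within a node. Order the $B$-ports in the same way.

\begin{lem}\label{lem:ports}
(a) The $A$-port of a link is at an earlier node than her $B$-port. (b) Two links of the same type have their $A$-ports and their $B$-ports in the same order.
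\end{lem}
\begin{proof}
Part (a) holds by construction. For (b), suppose first that there are no free crossings, so that each integer $h$ carries at most one node. Label its entry ports $2h$ and its exit ports $2h+1$. A short link joins a $B$-port $2h+1$ to the $A$-port $2(h-p)$. A long link joins an $A$-port $2h+1$ to the $B$-port $2(h+p+1)$. In both cases the $B$-label exceeds the $A$-label by $2p+1$, which proves (b).

If there are free crossings, then links of one type come from steps that have the same displacement and start at distinct integers. So (b) holds again.
\end{proof}

\subsection{Creating the Complete Lists}

For $K\in\{A,B\}$, let $\inn_i^K$ and $\out_i^K$ be the links at the entry and exit $K$-ports of node $i$. Each complete list is a concatenation of blocks, one per node in increasing order. With missing links skipped, block $i$ is
\[
\begin{array}{ll}
L_A: & \inn_i^A,\ x_i,\ \out_i^A\\[2pt]
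L_B: & \inn_i^B,\ x_i,\ \out_i^B,\ q_i,\ q_i'\\[2pt]
L_X: & (\text{list of }x_i),\ g_i,\ g_i'\\[2pt]
L_T: & (\text{list of }\inn_i^B\text{, if she has type }T),\ (\text{list of }\out_i^B\text{, if she has type }T),\ g_i
\end{array}
\]
where $T\in\{Y,Z\}$. If a man occurs twice in $L_T$, we keep only his first occurrence. The lists $L_B$ and $L_X$ are already complete. To the others we append the missing agents in any order. Let $I$ be the instance in which every agent uses the complete list of the agent's type.

\begin{lem}\label{lem:merge}
Each list of $I_0$ is a sublist of the corresponding list of $I$. If in $I$ a man $m$ weakly prefers $w$ to $\last(m)$, and $w$ weakly prefers $m$ to $\last(w)$, then $m$ and $w$ list each other in $I_0$.
\end{lem}
\begin{proof}
The first claim needs an argument only for a link $y$, say of type $T$. She is at the entry port of $\last(y)$. Any other link of that man is at his exit port, which is later. By Lemma~\ref{lem:ports}(b), the first occurrence of $\last(y)$ in $L_T$ is therefore the one contributed by $y$, and it comes after $\first(y)$.

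For the second claim, let $m$ belong to node $j$, so that $\last(m)$ lies in block $j$ of his list.

Suppose $w$ has type $X$ and belongs to node $i$. Her preference gives $j\le i$, and his gives $i\le j$. If $w=x_i$, then $m$ is no later than $\last(x_i)$ in block $i$ of $L_X$, so she lists him in $I_0$. If $w$ is a guard, then $m$ is a guard too, since every other man of node $i$ has $\last(m)$ before both guard women. The pairs $(g_i,q_i')$ and $(g_i',q_i)$ each violate one of the hypotheses, so $m$ and $w$ are partners.

Suppose instead that $w$ is a link of type $T$ with her $B$-port at node $i$. A man who is no later than $\last(w)$ in $L_T$ is on the list of $w$ in $I_0$, or is $g_j$ with $j<i$, or is on the list of a link $y$ of type $T$ with an earlier $B$-port. The second case is impossible, because $g_j$ prefers $q_j$ to $w$. In the third case, let $K$ be the type of $m$. By Lemma~\ref{lem:ports}(b), the $K$-port of $w$ comes after that of $y$, which is at node $j$. Since $w$ is no later than $\last(m)\in\{x_j,\out_j^K\}$ in $L_K$, we must have $w=\out_j^K=\last(m)$.
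\end{proof}

Lemma~\ref{lem:merge} implies that every stable matching of $I_0$ is stable in $I$. The next lemma is where the guards are needed.

\begin{lem}\label{lem:extreme}
In $I$, the matching $\mu_1$ is woman-optimal and $\mu_0$ is man-optimal.
\end{lem}
\begin{proof}
Let $m$ be a man of node $i$ for whom $w=s_{\mu_1}(m)$ exists, and let $m'=\mu_1(w)=\first(w)$. We show that $m'$ comes after $m$ in $L_X$. Then no rotation is exposed in $\mu_1$, and (R2) gives the first claim.

If $w$ has type $X$, this holds because she prefers $m$ to $m'$. So let $w$ be a link. No link prefers $g_i'$ to her partner, so $m\ne g_i'$.
\begin{itemize}
\item Suppose $m$ has type $B$. Then $q_i'$ prefers $m$ to her partner, so $w$ lies strictly between $\last(m)$ and $q_i'$ in $L_B$. This forces $\last(m)=x_i$ and $w=\out_i^B$. Thus $m$ is the first man on the list of $x_i$, and $m'$ is another man on that list.
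\item Suppose $m$ has type $A$. Since $w$ follows $\last(m)$ in $L_A$, her $A$-port is at a node $j\ge i$. If $j>i$, then both of her men belong to nodes after $i$, by Lemma~\ref{lem:ports}(a). If $j=i$, then $\last(m)=x_i$ and $w=\out_i^A$, and we conclude as in the previous case.
\end{itemize}

For $\mu_0$ we apply (R2) with the sexes exchanged. Given a woman $w$, let $m$ be the first man on her list who prefers her to his partner $w'=\first(m)$, if there is such a man. By stability he comes after $\last(w)$. It suffices to show that $w'$ comes after $w$ in $L_B$.

This is immediate if $m$ has type $B$. So let $m$ have type $A$. Then neither $w$ nor $w'$ is a guard.
\begin{itemize}
\item Suppose $w=x_i$. Since $w'$ follows $x_i$ in $L_A$, she is either $x_j$ with $j>i$, or a link whose $A$-port is at node $i$ or later. By Lemma~\ref{lem:ports}(a), she lies in a block of $L_B$ after block $i$.
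\item Suppose $w$ is a link of type $T$ with her $B$-port at node $i$. The guard $g_i$ prefers $w$ to his partner, so $m$ lies strictly between $\last(w)$ and $g_i$ in $L_T$. Hence $w=\inn_i^B$, and $m$ is the man of type $A$ listed by $\out_i^B$. That link is at his entry port, so $w'=\out_i^B$, who follows $w$ in $L_B$.\qedhere
\end{itemize}
\end{proof}

\begin{thm}\label{thm:construct}
Let $\calP$ have $p\ge1$ elements and linear extensions $r$ and $c$. The instance $I$ realizes $\calP$, has size at most $8p^2+4p$, and can be built from $\calP,r,c$ in polynomial time. It is always a $(2,3)$-list instance. If $\calP$ is the intersection of $r$ and $c$, it is a $(2,2)$-list instance.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:extreme} and (R1), a stable matching of $I$ gives each agent $z$ a partner at least as good as $\last(z)$. By Lemma~\ref{lem:merge}, it is a matching of $I_0$ and is stable there. So $I$ and $I_0$ have the same stable matchings in the same order, and Proposition~\ref{prop:base} applies. The construction is explicit and involves $O(p^2)$ agents, so it takes polynomial time.

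If $\calP$ is the intersection of $r$ and $c$, then $r$ and $c$ disagree on every incomparable pair. By Lemma~\ref{lem:tours} there are no free crossings, so type $Z$ is not used.
\end{proof}

The order of the size bound cannot be improved, even for posets of dimension two.

\begin{prop}\label{prop:size}
Let $\calP$ consist of $d$ minimal and $d$ maximal elements, with every minimal element below every maximal one. A $(k_1,k_2)$-list instance that realizes $\calP$ has size at least $d^2/(k_1k_2)$.
\end{prop}
\begin{proof}
Fix a maximal rotation $\tau$. For each minimal rotation $\rho$, choose a witness $(m,w)$ and record $m$, the type of $w$, and the type of $\new_\rho(w)$.

Suppose $\rho\ne\rho'$ have the same record, with witnesses $(m,w)$ and $(m,w')$. Put $m_1=\new_\rho(w)$ and $m_1'=\new_{\rho'}(w')$. In the list shared by $w$ and $w'$, the man $m_1'$ is no later than $m$, who is before $\old_\rho(w)$. Stability of $\mu_{\{\rho'\}}$ therefore shows that $m_1'$ prefers $w'$ to $w$. Symmetrically, $m_1$ prefers $w$ to $w'$. This is impossible, since the two men share a list.

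So the $d$ records are distinct, and $\tau$ has at least $d/(k_1k_2)$ men. By (R3), the $d$ maximal rotations are disjoint.
\end{proof}

\section{From $(2,2)$-List Preferences to Dimension Two}\label{sec:dimension}

In this section $I$ is an arbitrary $(2,2)$-list instance, with men of types $A,B$ and women of types $X,Y$. An \dft{$AX$-edge} joins a man of type $A$ to a woman of type $X$.

We place the types around a cylinder in the order $A,X,B,Y$ and show that each rotation is a simple curve that winds around it once. Such a curve has two sides. Different rotations need not fit into a common drawing, so we record sides by a parity. We then show that the rotations on opposite sides of a given rotation are incomparable, and this yields the two linear orders.

\begin{lem}\label{lem:odd}
Every rotation has an odd number of $AX$-edges.
\end{lem}
\begin{proof}
Fix a rotation $\rho$, and drop it from the notation $\old_\rho,\new_\rho$. By the definition of a rotation,
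\begin{equation}\label{eq:star}
\text{no $m,w\in\rho$ are such that $m$ prefers $w$ to $\new(m)$ and $w$ prefers $m$ to $\old(w)$.}
\end{equation}
Draw $\rho$ on the cylinder $(\R/4\Z)\times\R$. The first coordinate of an agent is $0,1,2,3$ for the types $A,X,B,Y$ respectively. The second coordinate of a man $m$ is his rank of $\new(m)$, and that of a woman $w$ is her rank of $\old(w)$. Distinct agents receive distinct points. Draw each edge as a straight segment in the unit strip between the types of its ends.

We claim that the drawing has no crossings. Let $(m,w)$ and $(m',w')$ be edges in one strip with four distinct ends. Write $<$ for the order of the list shared by the two men, and also for that of the list shared by the two women. Assume $m<m'$. Since $m<m'\le\old(w')$, applying~\eqref{eq:star} to $(m,w')$ gives the middle inequality in
\[
w\le\new(m)\le w'\le\new(m').
\]
In particular $w<\new(m')$, so applying~\eqref{eq:star} to $(m',w)$ gives
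\[
\old(w)\le m'\le\old(w').
\]
Thus the two segments are in the same order at both ends, which proves the claim.

A simple closed curve on a cylinder has winding number $0$ or $\pm1$. The number of edges in any one strip has the parity of the winding number, so it remains to exclude winding number $0$.

In that case the curve lifts to a closed curve in the plane. Each agent of $\rho$ then has an integer level, agents on one level have the same type, and neighbors on $\rho$ are on consecutive levels. For an occupied level $t$, let $b(t)$ be the agent on levels $t\pm1$ who is ranked best by the type of level $t$. For the lowest level, $b(t)$ is on level $t+1$, and for the highest it is on level $t-1$. So there is a $t$ for which $b(t)$ is on level $t+1$ and $b(t+1)$ is on level $t$.

These two agents are a man $m$ and a woman $w$, and each weakly prefers the other to both neighbors on $\rho$. Then $m$ weakly prefers $w$ to $\old(m)$, and so strictly prefers her to $\new(m)$. Likewise $w$ strictly prefers $m$ to $\old(w)$. This contradicts~\eqref{eq:star}.
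\end{proof}

Now fix a rotation $\sigma$. Let $\mu^-$ and $\mu^+$ be the stable matchings of the downsets $\{\rho:\rho\prec\sigma\}$ and $\{\rho:\sigma\not\preceq\rho\}$. By (R2), $\sigma$ is exposed in both.

\begin{dfn}
A pair $(m,w)$ of agents outside $\sigma$ is \dft{active} if $m$ weakly prefers $w$ to $\mu^+(m)$ and $w$ weakly prefers $m$ to $\mu^-(w)$. Its \dft{side} $\pi_\sigma(m,w)\in\{0,1\}$ is the parity of the number of edges $(m',w')$ of $\sigma$ such that $m'$ has the type of $m$, $w'$ has the type of $w$, and $w$ prefers $m'$ to $m$.
\end{dfn}

\begin{lem}\label{lem:side}
Two active pairs with a common agent have the same side.
\end{lem}
\begin{proof}
Let $(m,w)$ be active, and let $(m',w')$ be any edge of $\sigma$. Then:
\begin{enumerate}
\item[(a)] if $m$ prefers $w'$ to $w$, then $w'$ prefers $m'$ to $m$;
\item[(b)] if $w$ prefers $m'$ to $m$, then $m'$ prefers $w'$ to $w$.
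\end{enumerate}
Indeed, one of $\mu^+$ and $\mu^+\setminus\sigma$ contains $(m',w')$, and it matches $m$ to $\mu^+(m)$. If (a) failed, $(m,w')$ would block it. Statement (b) follows in the same way from $\mu^-$ and $\mu^-\setminus\sigma$.

When the types agree, (a) and (b) say that $w$ prefers $m'$ to $m$ if and only if $m$ prefers $w'$ to $w$. So the definition of the side is symmetric in the two sexes. The rest of the proof uses only (a) and (b), and it suffices to treat two active pairs $(m,w_1)$ and $(m,w_2)$ with a common man.

If $w_1$ and $w_2$ have the same type, the two sides count the same edges. So let $w_1$ have type $X$ and $w_2$ have type $Y$. Call a man of $\sigma$ \emph{mixed} if he has the type of $m$ and his two partners in $\sigma$ have different types. A man who is not mixed contributes zero or two edges to each count. Hence $\pi_\sigma(m,w_1)$ is the parity of the number of mixed men before $m$ in $L_X$, and $\pi_\sigma(m,w_2)$ is the parity of the number before $m$ in $L_Y$.

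These are the same men. Suppose a mixed man $m'$ is before $m$ in $L_X$, and let $y'$ be his partner of type $Y$ in $\sigma$. By (b) for $(m,w_1)$ and $(m',y')$, he prefers $y'$ to $w_1$. So does $m$, who has the same list. By (a), $y'$ prefers $m'$ to $m$, so $m'$ is before $m$ in $L_Y$. The converse follows by using $w_2$ in place of $w_1$.
\end{proof}

Let $\rho\parallel\sigma$. By (R3), the two rotations have no common agent. Adding the predecessors of $\rho$ to the downset of $\mu^-$, with or without $\rho$ itself, gives two stable matchings between $\mu^-$ and $\mu^+$. Together they contain all edges of $\rho$, so these edges are active by (R1). By Lemma~\ref{lem:side} they have a common side, which we denote by $\pi_\sigma(\rho)$.

\begin{lem}\label{lem:comparable}
If $\rho\parallel\sigma$, $\tau\parallel\sigma$ and $\rho\prec\tau$, then $\pi_\sigma(\rho)=\pi_\sigma(\tau)$.
\end{lem}
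\begin{proof}
Every rotation between $\rho$ and $\tau$ is incomparable with $\sigma$, so we may assume that $\tau$ covers $\rho$. Let $(m,w)$ be a witness. The pairs $(m,\new_\tau(m))$ and $(\old_\rho(w),w)$ are active. Since $m$ prefers $w$ to $\new_\tau(m)$ and $w$ prefers $m$ to $\old_\rho(w)$, the pair $(m,w)$ is active too. By Lemma~\ref{lem:side}, all three have the same side.
\end{proof}

Let $\kappa(\rho)$ be the least rank in $L_X$ of a man who lies on an $AX$-edge of $\rho$. It exists by Lemma~\ref{lem:odd}. Write $\rho\lhd\sigma$ if $\rho\parallel\sigma$ and $\kappa(\rho)<\kappa(\sigma)$. By (R3), this orients every incomparable pair.

\begin{lem}\label{lem:transitive}
If $\rho\lhd\sigma$, then $\pi_\sigma(\rho)=0$ and $\pi_\rho(\sigma)=1$. The relation $\lhd$ is transitive.
\end{lem}
\begin{proof}
For the edge that defines $\kappa(\rho)$, no edge of $\sigma$ is counted in its side. So $\pi_\sigma(\rho)=0$.

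Let $e_\rho$ and $e_\sigma$ be the numbers of $AX$-edges of the two rotations. Count the pairs consisting of one $AX$-edge from each, according to which of the two men is earlier in $L_X$. This gives
\[
e_\rho e_\sigma\equiv e_\rho\,\pi_\sigma(\rho)+e_\sigma\,\pi_\rho(\sigma)\pmod 2.
\]
Both $e_\rho$ and $e_\sigma$ are odd by Lemma~\ref{lem:odd}, so $\pi_\rho(\sigma)=1$.

Now suppose $\rho\lhd\sigma\lhd\tau$. Then $\pi_\sigma(\rho)=0$ and $\pi_\sigma(\tau)=1$, so $\rho\parallel\tau$ by Lemma~\ref{lem:comparable}. Also $\kappa(\rho)<\kappa(\tau)$, and hence $\rho\lhd\tau$.
\end{proof}

\begin{thm}\label{thm:dimension}
The rotation poset of a $(2,2)$-list instance is the intersection of two linear orders, which can be computed in polynomial time.
\end{thm}
\begin{proof}
We finish with the argument of Dushnik and Miller~\cite{DM}. The union ${\prec}\cup{\lhd}$ is a tournament. In a directed triangle, two consecutive arcs would belong to the same transitive relation, and this would force the third arc to point the other way. So the union is a linear order. The same holds for ${\prec}\cup{\rhd}$, where $\rhd$ is the reverse of $\lhd$. The intersection of these two orders is $\prec$, and both are read off from $\calR(I)$ and $\kappa$.
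\end{proof}

\begin{cor}\label{cor:classification}
The $(k_1,k_2)$-list instances realize only the empty poset if $\min(k_1,k_2)=1$, exactly the posets of dimension at most two if $k_1=k_2=2$, and all finite posets otherwise.
\end{cor}
\begin{proof}
An instance of size one realizes the empty poset. If one side has a single list, the stable matching is unique~\cite{IMS}. The case $(2,2)$ is given by Theorems~\ref{thm:construct} and~\ref{thm:dimension}, and the case $(2,3)$ by Theorem~\ref{thm:construct} with $r=c$. For $(3,2)$, realize the dual poset and exchange the sexes. Every remaining model contains one of these last two.
\end{proof}

\section{$k$-Range Preferences}\label{sec:range}

Every complete instance of size $k$ is a $k$-range instance. So our task is to fit an expander on $\Omega(k^2)$ vertices into the Hasse diagram of an instance of size at most $k$. The difficulty is that added relations tend to imply one another, and implied relations do not appear in the Hasse diagram. We avoid this by cutting the expander into a bounded number of order-preserving pieces.

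Let $G=\{0,\dots,N-1\}^2$, ordered coordinatewise. Let $\Gamma_N$ be the $8$-regular multigraph on $G$ that joins each $(i,j)$ to
\[
(i+2j,\,j),\quad(i+2j+1,\,j),\quad(i,\,j+2i),\quad(i,\,j+2i+1)\pmod N.
\]

\begin{thm}[Margulis; Gabber and Galil~\cite{GG}; see {\cite[Section~8]{HLW}}]
There is an $\varepsilon>0$, independent of $N$, such that at least $\varepsilon|K|$ edges of $\Gamma_N$ leave any set $K$ of at most $N^2/2$ vertices.
\end{thm}

A graph of treewidth $t$ has a set $S$ of at most $t+1$ vertices whose removal leaves components with at most half of the vertices each. In $\Gamma_N$, summing over these components gives $\varepsilon(N^2-|S|)\le8|S|$. So $\Gamma_N$ has treewidth $\Omega(N^2)$.

In each of the four maps, reduction modulo $N$ subtracts $0$, $N$ or $2N$ from one coordinate. Splitting the maps accordingly gives twelve partial affine maps $\varphi_1,\dots,\varphi_{12}$ from $G$ to $G$. Let $\varphi_0$ be the identity. Each $\varphi_t$ is injective and order-preserving on its domain.

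Take fifteen disjoint copies $F,F',Q_0,\dots,Q_{12}$ of the poset $G$. Let $\calP_N$ be the poset generated by their orders and the \dft{cross relations}
\[
(F,x)\prec(Q_t,x),\qquad(F',\varphi_t(x))\prec(Q_t,x)\qquad(0\le t\le12,\ x\in\operatorname{dom}\varphi_t).
\]

\begin{lem}\label{lem:minor}
The poset $\calP_N$ has treewidth $\Omega(N^2)$.
\end{lem}
\begin{proof}
We first show that every cross relation is a cover. A path of generating relations from $(F',\varphi_t(x))$ to $(Q_t,x)$ uses exactly one cross relation, say the one ending at $(Q_t,x')$. Then $\varphi_t(x)\le\varphi_t(x')$ and $x'\le x$. Since $\varphi_t$ is order-preserving and injective, $x'=x$, so the path consists of that relation alone. The same argument, with the identity map, applies to $F$.

In the Hasse diagram, contract each path $(F,x),(Q_0,x),(F',x)$ to a vertex $x$. For $t\ge1$, the vertex $(Q_t,x)$ is then adjacent to $x$ and $\varphi_t(x)$. So the simple graph underlying $\Gamma_N$ is a minor of the Hasse diagram.
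\end{proof}

\begin{lem}\label{lem:grid}
The poset $\calP_N$ is realized by a complete instance of size $30N$.
\end{lem}
\begin{proof}
For each copy of $G$, create men $a_0,\dots,a_{N-1},b_0,\dots,b_{N-1}$ and women $w_{1-N},\dots,w_N$. Let $\mu_0$ match $a_i$ to $w_{i+1}$ and $b_j$ to $w_{-j}$. The cycle $C_{(i,j)}$ has
\[
\text{old edges }(a_i,w_{i-j+1}),\ (b_j,w_{i-j})\qquad\text{and new edges }(a_i,w_{i-j}),\ (b_j,w_{i-j+1}).
\]
The cycles containing $a_i$ form a row of $G$, and those containing $b_j$ form a column. The cycles containing $w_d$ form the staircase $i-j\in\{d-1,d\}$, which is a chain. Along it, she starts from her $\mu_0$-partner and has the partners $\dots,a_i,b_j,a_{i+1},b_{j+1},\dots$, all distinct. So we have a schedule, and the two cycles of any cover within a copy share a man.

For a cross relation from a point $(i',j')$ of $F$ or $F'$ to the point $(i,j)$ of $Q_t$, add the extra pair consisting of $a_i$ from $Q_t$ and $w_{i'-j'}$ from the lower copy. Once the two copies and $i$ are fixed, $i'-j'$ equals $j$ or $-j$ plus a constant, with a fixed sign. So these pairs are distinct. Apply Lemma~\ref{lem:schedule}, and append the missing agents to each list.
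\end{proof}

\begin{thm}\label{thm:range}
For all $n\ge k\ge30$, there is a $k$-range instance of size $n$ whose rotation poset has treewidth, and hence pathwidth, $\Omega(k^2)$. Consequently the maximum pathwidth of the rotation poset of a $k$-range instance is $\Theta(k^2)$.
\end{thm}
\begin{proof}
Take the instance of Lemma~\ref{lem:grid} with $N=\lfloor k/30\rfloor$. For $30N<s\le n$, add a man and a woman who are ranked in position $s$ by everyone on the other side. The added agents rank the original ones first, in any order. The range is then at most $30N\le k$.

If an original man had an added partner, then so would some original woman, and the two would block. So a stable matching pairs the original agents among themselves, and it must pair the added agents by rank. Every stable matching of the original instance extends in this way. The rotation poset is therefore still $\calP_N$, and Lemma~\ref{lem:minor} applies. The matching upper bound is~\cite[Theorem~7.9]{CR}.
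\end{proof}

\section{Algorithmic Implications}\label{sec:algorithms}

For a stable matching $\mu$, let $S_M(\mu)$ and $S_W(\mu)$ be the sums of the ranks that the men and the women give their partners. A \dft{sex-equal} stable matching minimizes $|S_M-S_W|$, and a \dft{balanced} one minimizes $\max(S_M,S_W)$. A \dft{median} stable matching gives each agent a median of the agent's partners over all stable matchings. Cheng~\cite{Cheng} showed that the rotations lying in more than half of the downsets form the downset of a median stable matching.

\begin{cor}\label{cor:algorithms}
For $(2,2)$-list instances, one can count the stable matchings and find a median, a sex-equal and a balanced stable matching in polynomial time. One can sample a stable matching exactly uniformly in expected polynomial time.
\end{cor}
\begin{proof}
We use the standard dynamic program for two-dimensional posets (cf.~\cite{Steiner}). Let $\alpha$ and $\beta$ give the positions of the rotations in the linear orders ${\prec}\cup{\lhd}$ and ${\prec}\cup{\rhd}$. Form the acyclic digraph of $\lhd$, and add a source $*$ with $\alpha(*)=0$ and an arc to every rotation. Paths $*,\rho_1,\dots,\rho_t$ with $t\ge0$ correspond to antichains, hence to downsets and to stable matchings.

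Label each arc $(\rho,\sigma)$ with the set
\[
\{\tau:\ \alpha(\rho)<\alpha(\tau)\le\alpha(\sigma),\ \beta(\tau)\le\beta(\sigma)\}.
\]
Along a path, $\alpha$ increases and $\beta$ decreases. So $\tau$ lies in the downset of the path exactly when $\tau\preceq\rho_i$ for the least $i$ with $\alpha(\tau)\le\alpha(\rho_i)$. Thus the downset is the disjoint union of the labels on the path.

Counting paths in an acyclic digraph takes polynomial time, and the counts allow exact uniform sampling. The number of downsets that contain $\tau$ is the sum, over the arcs whose label contains $\tau$, of the number of paths through the arc. This gives a median.

Finally, eliminating a rotation changes $S_M$ and $S_W$ by amounts that depend only on the rotation, so both are additive along paths. Both lie in $\{1,\dots,n^2\}$. We can therefore compute, for each endpoint, all attainable pairs $(S_M,S_W)$ together with a path attaining each. Choosing the best pair gives a sex-equal or a balanced stable matching.
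\end{proof}

\begin{cor}
For fixed $k_1,k_2\ge2$ with $k_1+k_2\ge5$, counting the stable matchings of a $(k_1,k_2)$-list instance is $\#\mathrm{P}$-complete. Under approximation-preserving reductions, it is equivalent to counting independent sets in bipartite graphs.
\end{cor}
\begin{proof}
Both statements hold for counting the downsets of a poset~\cite{PB,DGGJ}. Theorems~\ref{thm:facts} and~\ref{thm:construct}, with the sexes exchanged if necessary, give polynomial-time reductions in both directions that preserve the count.
\end{proof}

\section{Discussion and Questions}\label{sec:discussion}

\paragraph{Sparse posets.}
The poset in Proposition~\ref{prop:size} has quadratically many covers. For a poset with $p$ elements and $q$ covers, the $(2,\infty)$-list instances of~\cite{CR} have only $O(p+q)$ agents, so they are smaller than ours when $q=o(p^2)$.

\begin{que}
Can every poset of dimension at most two be realized by a $(2,2)$-list instance whose size is nearly linear in $p+q$?
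\end{que}

\paragraph{Fair matchings with more lists.}
The sex-equal and balanced objectives depend on the ranks as well as on the rotation poset. Corollary~\ref{cor:classification} therefore does not by itself make them hard when there are more lists.

\begin{que}
Is it NP-hard to find a sex-equal or a balanced stable matching of a $(2,3)$-list instance?
\end{que}

\begin{thebibliography}{99}\small

\bibitem{BGR} N.~Bhatnagar, S.~Greenberg, and D.~Randall. Sampling stable marriages: why spouse-swapping won't work. In \emph{Proc.\ SODA}, 1223--1232, 2008.

\bibitem{Cheng} C.~T. Cheng. Understanding the generalized median stable matchings. \emph{Algorithmica} 58(1):34--51, 2010.

\bibitem{CR} C.~T. Cheng and W.~Rosenbaum. Stable matchings with restricted preferences: structure and complexity. \emph{ACM Trans.\ Econ.\ Comput.} 10(3), Article 13, 2022. Numbering follows arXiv:2008.08480.

\bibitem{DPW} V.~Dujmovi\'c, A.~P\'or, and D.~R. Wood. Track layouts of graphs. \emph{Discrete Math.\ Theor.\ Comput.\ Sci.} 6(2):497--522, 2004.

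\bibitem{DM} B.~Dushnik and E.~W. Miller. Partially ordered sets. \emph{Amer.\ J.\ Math.} 63:600--610, 1941.

\bibitem{DGGJ} M.~Dyer, L.~A. Goldberg, C.~Greenhill, and M.~Jerrum. The relative complexity of approximate counting problems. \emph{Algorithmica} 38:471--500, 2004.

\bibitem{Feder} T.~Feder. \emph{Stable Networks and Product Graphs}. Mem.\ Amer.\ Math.\ Soc.\ 555, 1995.

\bibitem{GG} O.~Gabber and Z.~Galil. Explicit constructions of linear-sized superconcentrators. \emph{J.\ Comput.\ System Sci.} 22:407--420, 1981.

\bibitem{GS} D.~Gale and L.~S. Shapley. College admissions and the stability of marriage. \emph{Amer.\ Math.\ Monthly} 69:9--15, 1962.

\bibitem{GRU} M.~C. Golumbic, D.~Rotem, and J.~Urrutia. Comparability graphs and intersection graphs. \emph{Discrete Math.} 43:37--46, 1983.

\bibitem{GSZ} S.~Gupta, S.~Saurabh, and M.~Zehavi. On treewidth and stable marriage. arXiv:1707.05404, 2017.

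\bibitem{GI} D.~Gusfield and R.~W. Irving. \emph{The Stable Marriage Problem: Structure and Algorithms}. MIT Press, 1989.

\bibitem{HLW} S.~Hoory, N.~Linial, and A.~Wigderson. Expander graphs and their applications. \emph{Bull.\ Amer.\ Math.\ Soc.} 43:439--561, 2006.

\bibitem{IL} R.~W. Irving and P.~Leather. The complexity of counting stable marriages. \emph{SIAM J.\ Comput.} 15:655--667, 1986.

\bibitem{IMS} R.~W. Irving, D.~F. Manlove, and S.~Scott. The stable marriage problem with master preference lists. \emph{Discrete Appl.\ Math.} 156:2959--2977, 2008.

\bibitem{Kato} A.~Kato. Complexity of the sex-equal stable marriage problem. \emph{Japan J.\ Indust.\ Appl.\ Math.} 10:1--19, 1993.

\bibitem{KMPS} M.~K\"unnemann, D.~Moeller, R.~Paturi, and S.~Schneider. Subquadratic algorithms for succinct stable matching. \emph{Algorithmica} 81, 2019. arXiv:1510.06452.

\bibitem{MR} K.~Meeks and B.~Rastegari. Solving hard stable matching problems involving groups of similar agents. \emph{Theoret.\ Comput.\ Sci.} 844, 2020. arXiv:1708.04109.

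\bibitem{PB} J.~S. Provan and M.~O. Ball. The complexity of counting cuts and of computing the probability that a graph is connected. \emph{SIAM J.\ Comput.} 12:777--788, 1983.

\bibitem{Steiner} G.~Steiner. Single machine scheduling with precedence constraints of dimension 2. \emph{Math.\ Oper.\ Res.} 9:248--259, 1984.

\end{thebibliography}

\end{document}
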